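# Limit Laws and Minimax Rates for a Flat Conditional Quantile of a Random Field

Claude

*Autonomous unpublished manuscript*

Let $(X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times\mathbb R$, $\mathbf i\in\mathbb Z^N$, be a stationary field with bounded response and Hölder smooth density. We study a conditional quantile at which the conditional density has a zero of finite order. Under polynomial α-mixing with exponent above $2N$ and a local dependence condition, we show that the response bandwidth of the double kernel estimator determines both its rate and whether its limit is normal. We also find the exact minimax rate, which is polynomially faster than the rate usually given. If local dependence is controlled only by bounded joint densities, the minimax rate can depend on the mixing exponent.

## 1. Introduction

We ask how well a conditional quantile can be estimated from spatial data when it falls at a zero of the conditional density, as it may between two modes. The data are the values of a stationary random field at $n$ lattice sites.

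Asymptotic normality of kernel quantile estimators for random fields was established by Hallin et al. [1], Dabo-Niang and Thiam [2], and Ould Abdi et al. [3]. The estimator of [3] has two bandwidths, $h_1$ for the covariate and $h_2$ for the response. These limit theorems need a positive density at the quantile. For a vanishing density, [3] points to a condition of Ferraty et al. [4], without pursuing it: the first $j-1$ derivatives of the conditional distribution function vanish at the quantile, and the $j$th does not. We call such a quantile *flat of order $j$*. Two questions arise. What does $h_2$ do at a flat quantile? What is the best possible rate there?

In earlier work, flatness replaces a rate by its $j$th root. This is so for sample quantiles (Smirnov [5]), for $L_1$ regression (Knight [6]), and for the kernel bounds of [4]. See also Steinwart and Christmann [7] and Takatsu and Kuchibhotla [8]. For smoothness $\beta$, the resulting benchmark is
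$$
n^{-\beta/(j(2\beta+d))}.\tag{1.1}
$$
At a regular quantile, smoothing the response brings only second-order gains (Azzalini [9], Fernandes et al. [10]).

We assume a bounded response, a joint density of Hölder order $\beta>j-1$, and polynomial mixing. The first two results below also use a mixing exponent $\theta>2N$ and a local dependence condition.

1. Put $m=nh_1^d$, with $h_1$ undersmoothed. If $m^{1/(2j)}h_2$ has a finite limit, the double kernel estimator has a nonnormal limit law. If $m^{1/(2j)}h_2\to\infty$, it is asymptotically normal, and a suitable $h_2$ improves its rate by a power of $m$.

2. The minimax rate is always polynomially faster than (1.1). For $j=3$ it is $n^{-(\beta-1)/(2\beta+d-1)}$. For $j\ge5$ there are three regimes, $d=1$, $d=2$ and $d\ge3$, with a logarithmic gain when $d=2$. As $\beta$ grows, the exponent tends to $1/2$, while that of (1.1) tends to $1/(2j)$.

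3. Bounded joint densities, which give the rate of independent samples in [3], need not do so here. For $j=3$ and $d=1$, for example, the minimax rate under that condition is $n^{-(\beta-1)/(2\beta+4N/\theta)}$ for every $\theta>N$.

To our knowledge, the first two results are new even for independent data. The gains rely on exact flatness, as Remark 4.13 shows.

Our optimal estimator locates the zero of the density, in the manner of a kernel mode estimator (Eddy [11]). It uses the fact that density estimates are more accurate where the density is small, as in Patschkowski and Rohde [12]. Parametric location problems involving zeros of a density are treated by Ibragimov and Has'minskii [13].

Section 2 defines the estimators and Section 3 lists the assumptions. The theorems are stated and proved in Section 4. Section 5 gives confidence intervals and compares the rates. The lemmas are proved in the Appendix.

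## 2. Kernel Conditional Quantile Estimators

The strictly stationary field $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$ is observed on a rectangle $\mathcal I_{\mathbf n}\subset\mathbb Z^N$ of $n$ sites. Limits are taken as $n\to\infty$, with the ratios of the sides bounded. We write $f$ for the density of $Z=(X,Y)$, $f_X$ for that of $X$, and $F^x$ for the conditional distribution function. The point $x$ and the level $\alpha\in(0,1)$ are fixed, and $q=\inf\{y:F^x(y)\ge\alpha\}$.

The double kernel estimator of [3] is
$$
\widehat q=\inf\{y:\widehat F^x(y)\ge\alpha\},\qquad
\widehat F^x(y)=\frac{\sum_{\mathbf i}K_1\big((x-X_{\mathbf i})/h_1\big)K_2\big((y-Y_{\mathbf i})/h_2\big)}{\sum_{\mathbf i}K_1\big((x-X_{\mathbf i})/h_1\big)},\tag{2.1}
$$
with $\widehat q=0$ if the denominator vanishes.

To define the second estimator, take a bandwidth $\delta$ and a finite set $\mathcal H\subset(0,\delta]$. Estimate $f(x,y)$ by
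$$
\widehat g(y)=\frac1{n\delta}\sum_{\mathbf i}w(X_{\mathbf i}-x)\,M\Big(\frac{Y_{\mathbf i}-y}{\delta}\Big),\qquad
w(u)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}h^{-d}K_0(u/h).\tag{2.2}
$$
Then proceed in three steps, breaking ties to the left.

1. Let $\overline q$ be the estimator (2.1) with $h_1=h_2=n^{-1/(4d+4)}$.
2. Let $\widetilde q$ minimize $\widehat g$ over the points of $\delta\mathbb Z$ within $1/\log n$ of $\overline q$.
3. Let $q^*$ be the zero of the derivative $\widehat g^{(j-2)}$ nearest to $\widetilde q$.

## 3. Assumptions

Fix an odd integer $j\ge3$ and numbers $\beta>j-1$ and $L\ge1$. Let $\ell$ be the largest integer smaller than $\beta$, and let $V_x$ be the open unit ball around $x$. The positive constants $c,C$ depend only on $d,N,j,\beta,\theta,L,\alpha$, the kernels, and the bound on the side ratios.

### 3.1. General Assumptions

$(H_1)$ One has $|Y|\le L$ and $f_X(x)\ge1/L$. On $V_x\times\mathbb R$, the partial derivatives of $f$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $L$.

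$(H_2)$ One has $\partial_y^kf(x,q)=0$ for $0\le k\le j-2$, and $\partial_y^{j-1}f(x,q)\ge1/L$.

Since $f\ge0$, only odd values of $j$ can occur in $H_2$. The next condition is optional. It says that the zero persists near $x$, as it does in smooth location-scale models.

$(H_3)$ For each $x'\in V_x$, the function $f(x',\cdot)$ and its first $j-2$ derivatives vanish at some point $q(x')$ with $|q(x')-q|\le L\|x'-x\|$.

We set $\rho=j-1$ when $H_3$ is assumed and $\rho=2$ otherwise. The two values agree when $j=3$.

$(H_4)$ All kernels are bounded, are supported in the closed unit ball, and have integral one. The kernels $K_1$ on $\mathbb R^d$ and $K$ on $\mathbb R$ are even and nonnegative, and $K_2$ is the distribution function of $K$. The kernels $K_0$ on $\mathbb R^d$ and $M\in C^\infty(\mathbb R)$ have vanishing moments of orders $1,\dots,\ell$.

Condition $H_4$ is in force throughout.

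### 3.2. Dependency Conditions

#### 3.2.1. Mixing Condition

We use conditions (3.4), (3.5) and (3.7) of [3].

$(H_5)$ For disjoint finite sets of sites $E,E'$ and events $B\in\sigma(Z_{\mathbf i},\mathbf i\in E)$, $B'\in\sigma(Z_{\mathbf i},\mathbf i\in E')$,
$$
|P(B\cap B')-P(B)P(B')|\le L\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta}.
$$

#### 3.2.2. Local Dependence Conditions

$(H_6)$ For $\mathbf i\ne\mathbf 0$,
$$
P(Z_{\mathbf 0}\in B_1,\ Z_{\mathbf i}\in B_2)\le L\,P(Z\in B_1)P(Z\in B_2)
$$
whenever $B_1,B_2$ are both Borel subsets of $V_x\times[q-1/L,q+1/L]$, or both of the form $B\times\mathbb R$ with $B\subset V_x$.

$(H_7)$ For $\mathbf i\ne\mathbf 0$, the pairs $(Z_{\mathbf 0},Z_{\mathbf i})$ and $(X_{\mathbf 0},X_{\mathbf i})$ have densities bounded by $L$.

For bounded marginal densities, $H_7$ is equivalent to (3.8) and (3.9) of [3]. Condition $H_6$ is its counterpart on the scale of ranks. Indeed, $H_6$ holds for some $L$ if $f_X$ is bounded below on $V_x$ and the field $(X_{\mathbf i},F^{X_{\mathbf i}}(Y_{\mathbf i}))$ has uniformly bounded two-site densities.

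## 4. Consistency Results

Let $W$ have density $K$, let $\Phi$ be the standard normal distribution function, and put
$$
D=\partial_y^{j-1}f(x,q),\quad a=\frac{D}{j!\,f_X(x)},\quad
\sigma^2=\frac{\alpha(1-\alpha)}{f_X(x)}\int K_1^2,\quad \gamma=\min(1,\beta-j+1).
$$

**Theorem 4.1.** *Assume $H_1$, $H_2$, $H_5$ with $\theta>2N$, and $H_6$. Let $h_2\to0$, $m=nh_1^d\to\infty$ and $mh_1^4\to0$.*

*(i) If $m^{1/(2j)}h_2\to\lambda\in[0,\infty)$, then for all real $t$,*
$$
P\big(m^{1/(2j)}(\widehat q-q)\le t\big)\longrightarrow\Phi\big(a\,E(t-\lambda W)^j/\sigma\big).
$$

*(ii) If $m^{1/(2j)}h_2\to\infty$, there are numbers $c_n=O(h_2^{1+\gamma})$ such that*
$$
\sqrt m\,h_2^{j-1}(\widehat q-q-c_n)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\frac{\sigma^2}{(ja\,EW^{j-1})^2}\Big).
$$

We call $\varepsilon_n$ the *minimax rate* over a class of fields if both of the following hold.

- Some estimator has error $O_P(\varepsilon_n)$, uniformly over the class.
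- For some $c>0$, every estimator $\check q$ satisfies $\liminf_n\sup P(|\check q-q|\ge c\varepsilon_n)\ge1/4$, the supremum being over the class.

The rate is governed by the integral
$$
J(\delta)=\int_{\|u\|\le\delta}\frac{du}{\delta^{j-1}+\|u\|^{\rho}}.\tag{4.1}
$$
The following table gives its order, our choice of $\mathcal H$, and a solution $\delta_n$ of $n\delta^{2\beta+1}J(\delta)\asymp1$.

| Case | Order of $J(\delta)$ | $\mathcal H$ | $\delta_n$ |
|---|---|---|---|
| $\rho=j-1$ | $\delta^{d-j+1}$ | $\{\delta\}$ | $n^{-1/(2\beta+d+2-j)}$ |
| $\rho<j-1$, $d=1$ | $\delta^{-(j-1)/2}$ | $\{\delta^{(j-1)/2}\}$ | $n^{-2/(4\beta+3-j)}$ |
| $\rho<j-1$, $d=2$ | $\log(1/\delta)$ | $\{2^{-k}\delta:k\ge0\}\cap[\delta^{(j-1)/2},\delta]$ | $(n\log n)^{-1/(2\beta+1)}$ |
| $\rho<j-1$, $d\ge3$ | $\delta^{d-2}$ | $\{\delta\}$ | $n^{-1/(2\beta+d-1)}$ |

**Theorem 4.2.** *Let $\theta>2N$ and let $L$ be large enough. Consider the class of fields satisfying $H_1$, $H_2$, $H_5$ and $H_6$, or its subclass satisfying $H_3$, with the corresponding $\rho$. The minimax rate is*
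$$
\varepsilon_n=\delta_n^{\,\beta-j+2}.
$$
*It is attained by $q^*$ with $\delta=\delta_n$ and $\mathcal H$ as in the table. The lower bound already holds for independent fields.*

**Theorem 4.3.** *Assume $H_1$, $H_2$, $H_5$ with $\theta>2N$, and $H_6$. Assume also that $j=3$ or that $H_3$ holds. Take $\mathcal H=\{\delta\}$, with $n\delta^{d+j}\to\infty$ and $n\delta^{2\beta+d+2-j}\to0$. Then*
$$
\sqrt{n\delta^{d+j-2}}\,(q^*-q)\xrightarrow{\ \mathcal D\ }\mathcal N(0,v/D^2),\qquad
v=\iint K_0(u)^2M^{(j-2)}(t)^2Q(u,t)\,du\,dt>0,
$$
*where $Q$ is the homogeneous term of degree $j-1$ in the Taylor expansion of $f$ at $(x,q)$.*

**Theorem 4.4.** *Let $\theta>N$ and let $L$ be large enough. Consider the fields satisfying $H_1$, $H_2$ and $H_5$, and also $H_3$ if $j>3$. The minimax rate is $\delta^{\beta-j+2}$, where*
$$
\delta=n^{-1/(2\beta+d+2-j+(d+j)N/\theta)}.\tag{4.2}
$$
*It is attained by $q^*$ with $\mathcal H=\{\delta\}$. If $j\ge d+2$, the minimax rate is unchanged when $H_7$ is added.*

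The proofs rest on seven lemmas.

**Lemma 4.5.** *Assume $H_1$ and $H_2$, and $H_3$ if $\rho>2$. For $\|u\|<1$ and all $t$,*
$$
f(x+u,q+t)\le C(|t|^{j-1}+\|u\|^\rho).
$$
*For $|t|\le c$, one has $f(x,q+t)\ge c|t|^{j-1}$ and $\partial_y^{j-1}f(x,q+t)\ge1/(2L)$.*

**Lemma 4.6.** *Assume $H_5$ with $\theta>N$. For $k=1,2$, let $|\Psi_k|\le A_k$, and let $\Psi_k$ vanish outside a set $B_k$ with $P(Z\in B_k)=p_k$.*

*(i) One has $\operatorname{Var}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\Psi_1(Z_{\mathbf i})\le CnA_1^2p_1^{1-N/\theta}$.*

*(ii) If $H_6$ holds and applies to $B_1,B_2$, then*
$$
\sum_{\mathbf i\ne\mathbf 0}|\operatorname{Cov}(\Psi_1(Z_{\mathbf 0}),\Psi_2(Z_{\mathbf i}))|\le CA_1A_2(p_1p_2)^{1-N/\theta}.
$$

**Lemma 4.7.** *Assume $H_5$ with $\theta>2N$, and $H_6$. Let $|\Psi|\le C$, and let $\Psi=\Psi_n$ vanish outside a set of probability at most $Cp$ to which $H_6$ applies. If $p\to0$, $np\to\infty$ and $E\Psi(Z)^2/p\to v_0$, then*
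$$
(np)^{-1/2}\sum_{\mathbf i}\big(\Psi(Z_{\mathbf i})-E\Psi(Z)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,v_0).
$$

**Lemma 4.8.** *Under the assumptions of Lemma 4.5, let $\delta\to0$. For all $y$ and $k\le j-1$,*
$$
|E\widehat g^{(k)}(y)-\partial_y^kf(x,y)|\le C\delta^{\beta-k}.\tag{4.3}
$$
*Moreover, for large $n$,*
$$
\operatorname{Var}\widehat g^{(k)}(q+t)\le Cs^2\delta^{-2k}(1+|t|/\delta)^{j-1},\qquad k\le j,\quad|t|\le2/\log n,\tag{4.4}
$$
*in each of the following cases.*

*(i) $H_5$ holds with $\theta>2N$, $H_6$ holds, $\mathcal H$ is as in the table, and $s^2=1/(n\delta J(\delta))$.*

*(ii) $H_5$ holds with $\theta>N$, $\rho=j-1$, $\mathcal H=\{\delta\}$, and $s^2=n^{-1}\delta^{j-d-2-(d+j)N/\theta}$.*

**Lemma 4.9.** *Assume $H_1$, $H_2$, $H_5$ with $\theta>N$, and (4.4). Let $\delta\log n\to0$ and $s/\delta^{j-1}\to0$. Then, uniformly over the fields,*
$$
q^*-q=O_P\big(\delta^{2-j}(s+\delta^\beta)\big),\qquad
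\sup_{|t|\le\delta}|\widehat g^{(j-1)}(q+t)-D|=o_P(1).
$$

In the last two lemmas, $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, the constant $L$ is large enough, and $\varepsilon=\eta\delta^{\beta-j+2}$ with $0<\eta\le1$.

**Lemma 4.10.** *For small $\delta$, there are densities $f_0,f_1$ with quantiles $0$ and $\varepsilon$ that satisfy $H_1$ and $H_2$, and also $H_3$ if $\rho=j-1$, such that*
$$
H^2(f_0,f_1)\le C\eta^2\delta^{2\beta+1}J(\delta).
$$

**Lemma 4.11.** *Let $\rho=j-1$ and $\theta>N$, and take $\delta$ from (4.2). For large $n$, the densities $f_0,f_1$ are the marginals of two stationary fields satisfying $H_5$, and also $H_7$ if $j\ge d+2$. The laws $P_0,P_1$ of the two samples satisfy $H^2(P_0,P_1)\le C\eta^2$.*

*Proof of Theorem 4.1.* Put
$$
\Psi_y(Z)=K_1\Big(\frac{x-X}{h_1}\Big)\Big[K_2\Big(\frac{y-Y}{h_2}\Big)-\alpha\Big],\qquad S(y)=\sum_{\mathbf i}\Psi_y(Z_{\mathbf i}).
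$$
Since $\widehat F^x$ is continuous and nondecreasing,
$$
\{S(y)>0\}\subset\{\widehat q\le y\}\subset\{S(y)\ge0\}.\tag{4.5}
$$
By $H_1$, the function $x'\mapsto\int_{-\infty}^yf(x',t)\,dt-\alpha f_X(x')$ has second derivatives bounded uniformly in $y$. As $K_1$ is even, it follows that
$$
E\Psi_{q+t}=h_1^d\{f_X(x)G(t)+O(h_1^2)\},\qquad G(t)=EF^x(q+t-h_2W)-\alpha.\tag{4.6}
$$

Let $t_n\to0$. The value $K_2((q+t_n-Y)/h_2)$ equals $\mathbb 1\{Y\le q\}$ unless $|Y-q|\le|t_n|+h_2$. Hence $E\Psi_{q+t_n}^2/h_1^d\to f_X(x)^2\sigma^2$. Lemma 4.7 with $p=h_1^d$, together with (4.5), (4.6) and $mh_1^4\to0$, shows that
$$
\sqrt m\,G(t_n)\to z\quad\Longrightarrow\quad P(\widehat q\le q+t_n)\to\Phi(z/\sigma).\tag{4.7}
$$

By $H_1$ and $H_2$, we have $(F^x)'(q+t)=jat^{j-1}+O(|t|^{j-1+\gamma})$, and therefore
$$
F^x(q+t)-\alpha=at^j+O(|t|^{j+\gamma}).
$$
In case (i), take $t_n=tm^{-1/(2j)}$. Then $\sqrt m\,G(t_n)\to aE(t-\lambda W)^j$, and (4.7) gives the claim.

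In case (ii), $EW^j=0$ gives $G(0)=O(h_2^{j+\gamma})$. Also, for $t=o(h_2)$,
$$
G'(t)=ja\,EW^{j-1}\,h_2^{j-1}(1+o(1)).
$$
Thus $G$ has a zero $c_n=O(h_2^{1+\gamma})$. Take $t_n=c_n+t/(\sqrt m\,h_2^{j-1})$, which is $o(h_2)$ because $\sqrt m\,h_2^j\to\infty$. Then $\sqrt m\,G(t_n)\to ja\,EW^{j-1}\,t$, and (4.7) applies again. □

*Proof of Theorems 4.2 and 4.4.* Apply Lemma 4.8(i) for the first theorem and Lemma 4.8(ii) for the second. In both cases the choice of $\delta$ gives $s\asymp\delta^\beta=o(\delta^{j-1})$. Lemma 4.9 then yields the upper bounds.

For the lower bound in Theorem 4.2, take the independent fields with marginals $f_0,f_1$ from Lemma 4.10. They satisfy $H_5$ and $H_6$, and the laws of their samples satisfy
$$
H^2(P_0,P_1)\le nH^2(f_0,f_1)\le C\eta^2.
$$
For Theorem 4.4, take the fields of Lemma 4.11. In both cases, a small fixed $\eta$ makes the total variation distance at most $1/2$. By Le Cam's two-point argument [14, Chapter 2], any estimator then errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of the two fields. □

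*Proof of Theorem 4.3.* Lemma 4.8(i) gives $s^2/\delta^{2j-2}\asymp1/(n\delta^{d+j})\to0$. By Lemma 4.9 and the mean value theorem,
$$
q^*-q=o_P(\delta),\qquad q^*-q=-\frac{\widehat g^{(j-2)}(q)}{D+o_P(1)}.
$$
Since $j-2$ is odd,
$$
-\widehat g^{(j-2)}(q)=\frac1{n\delta^{d+j-1}}\sum_{\mathbf i}\Psi(Z_{\mathbf i}),\qquad
\Psi(Z)=K_0\Big(\frac{X-x}{\delta}\Big)M^{(j-2)}\Big(\frac{Y-q}{\delta}\Big).\tag{4.8}
$$
By Lemma 4.5, the Taylor terms of $f$ at $(x,q)$ of degree less than $j-1$ vanish. So $\delta^{1-j}f(x+\delta u,q+\delta t)\to Q(u,t)$ uniformly on compact sets. The polynomial $Q$ is nonnegative and nonzero, hence positive almost everywhere, and $v>0$.

Lemma 4.7 applies with $p=\delta^{d+j}$ and $v_0=v$. By (4.3), the normalized bias is $O((n\delta^{2\beta+d+2-j})^{1/2})$, which tends to zero. □

**Remark 4.12.** Assumption $H_8$ of [3] forces $\lambda=0$ in Theorem 4.1, and the limit is then Smirnov's nonnormal law. The larger bandwidth $h_2=m^{-1/(2j+2\gamma)}$ gives
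$$
\widehat q-q=O_P\big(m^{-(1+\gamma)/(2j+2\gamma)}\big).
$$
For $j=3$ and $\beta\ge3$, this improves $m^{-1/6}$ to $m^{-1/4}$.

Every exponent in Theorem 4.2 is at least $(\beta-j+2)/(2\beta+d-1)$. This exceeds the exponent of (1.1), because $j(\beta-j+2)>\beta$.

**Remark 4.13.** The gains are not uniform over nearly flat models. Suppose that $H_2$ is replaced by the one-sided condition $|F^x(q+t)-\alpha|\ge|t|^j/L$ for $|t|\le1/L$. For large $L$, no estimator then beats (1.1).

To see this, take $f_0$ from (A.2) below with $\kappa=0$, and add $h^\beta\chi_1(u/h)\psi(t)$, where $h=\eta n^{-1/(2\beta+d)}$. Here $\psi$ is smooth, has compact support in $\{t:f_0(0,t)>0\}$, and satisfies $\int\psi=0$ and $\int_{-\infty}^0\psi=-1$. Near zero, $F^x(t)-\alpha$ becomes $at^j-h^\beta/f_X(x)$, so the quantile moves by an amount of order $h^{\beta/j}$. The one-sided condition holds because $|t^j-q^j|\ge2^{1-j}|t-q|^j$. The squared Hellinger distance is at most $Ch^{2\beta+d}$, so the two-point argument applies.

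## 5. Application

### 5.1. Confidence Procedure

Let $\Psi^*$ be the function $\Psi$ of (4.8) with $q^*$ in place of $q$, and put
$$
\widehat s=\frac1{n\delta^{d+j-1}}\Big(\sum_{\mathbf i}\Psi^*(Z_{\mathbf i})^2\Big)^{1/2}.
$$

**Corollary 5.1.** *Under the conditions of Theorem 4.3,*
$$
\widehat g^{(j-1)}(q^*)\,(q^*-q)/\widehat s\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
$$

*Proof.* Let $p=\delta^{d+j}$. By Lemma 4.6(ii), $\sum\Psi(Z_{\mathbf i})^2$ has variance $O(np)$, so $\sum\Psi(Z_{\mathbf i})^2/(np)\to v$ in probability. When $|q^*-q|\le\delta$, replacing $\Psi$ by $\Psi^*$ changes this sum by at most
$$
C\delta^{-1}|q^*-q|\cdot\#\{\mathbf i:\|X_{\mathbf i}-x\|\le\delta,\ |Y_{\mathbf i}-q|\le2\delta\}=o_P(np).
$$
Theorem 4.3 and Lemma 4.9 complete the proof. □

Thus $q^*\pm\Phi^{-1}(0.975)\,\widehat s/|\widehat g^{(j-1)}(q^*)|$ is an asymptotic 95% confidence interval at each fixed field satisfying these conditions.

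The order $j$ need not be known. Compute (2.2) with $\mathcal H=\{\delta\}$ and $\delta=n^{-1/(4(d+\beta+2))}$, and let $\widehat\jmath$ be the least $k\ge1$ with $|\widehat g^{(k-1)}(\overline q)|>1/\log n$. By Lemma 4.6(i), the derivatives of $\widehat g$ up to order $j$ have variance $O(n^{-1/2})$. By (4.3) and inequality (A.1) below, those up to order $j-1$ converge uniformly on $[q-1,q+1]$ at a polynomial rate. The proof of Lemma 4.9 shows that $\overline q\to q$ at a polynomial rate too. Hence $P(\widehat\jmath=j)\to1$ uniformly, and the upper bounds remain valid when $\widehat\jmath$ replaces $j$.

### 5.2. Comparison of the Rates

The table lists the rates for $\beta=j$, without assuming $H_3$. The double kernel column gives the rate approached, but not reached, in Theorem 4.1 as $h_1$ approaches $n^{-1/(d+4)}$.

| $j$ | $d$ | Benchmark (1.1) | Double kernel | Minimax (Theorem 4.2) |
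|---|---|---|---|---|
| 3 | 1 | $n^{-1/7}$ | $n^{-1/5}$ | $n^{-1/3}$ |
| 5 | 1 | $n^{-1/11}$ | $n^{-2/15}$ | $n^{-2/9}$ |
| 5 | 2 | $n^{-1/12}$ | $n^{-1/9}$ | $(n\log n)^{-2/11}$ |
| 5 | 3 | $n^{-1/13}$ | $n^{-2/21}$ | $n^{-1/6}$ |

In the first row, replacing $H_6$ by $H_7$ slows the minimax rate to $n^{-1/(3+2N/\theta)}$. The reason is that the rare observations near the zero can then arrive in spatial clusters.

## Appendix

*Proof of Lemma 4.5.* Taylor's formula gives $f(x,q+t)\le C|t|^{j-1}$. The local lower bounds follow from $H_2$ and the Hölder continuity of $\partial_y^{j-1}f$.

Since $f$ is nonnegative and has bounded second derivatives,
$$
f(x+u,y)\le f(x+u,y)+f(x-u,y)\le2f(x,y)+C\|u\|^2.
$$
This is a form of Glaeser's inequality [15], and it proves the case $\rho=2$. Under $H_3$, Taylor's formula at $q(x+u)$ gives $f(x+u,q+t)\le C(|t|+L\|u\|)^{j-1}$. □

*Proof of Lemma 4.6.* For bounded real variables $U,U'$ whose σ-fields have mixing coefficient $a_0$, one has $|\operatorname{Cov}(U,U')|\le4a_0\|U\|_\infty\|U'\|_\infty$ (Doukhan [16]). So the covariance at lag $\mathbf i\neq\mathbf 0$ is at most $4LA_1A_2\|\mathbf i\|^{-\theta}$.

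In case (i), each covariance is also at most $A_1^2p_1$. In case (ii), it is at most $(L+1)A_1A_2p_1p_2$. Both claims follow from
$$
\sum_{\mathbf i\ne\mathbf 0}\min(b,\|\mathbf i\|^{-\theta})\le Cb^{1-N/\theta},\qquad 0\le b\le1.\qquad\square
$$

*Proof of Lemma 4.7.* We follow the Lindeberg method of Dedecker [17] and El Machkouri [18]. Number the sites $1,\dots,n$, and put $b=(np)^{-1/2}$ and $\zeta_k=b(\Psi(Z_k)-E\Psi)$. Then $|\zeta_k|\le Cb$ and $nE\zeta_k^2\to v_0$. Also, using $H_6$ for $k\ne l$,
$$
E|\zeta_k|\le Cbp,\qquad E|\zeta_k\zeta_l|\le Cb^2p^2.
$$

Let $S_k=\sum_{l<k}\zeta_l$, and let $S_k^r$ be the part of this sum over sites at sup-norm distance greater than $r$ from site $k$. Fix $\omega\in\mathbb R$, write $e(z)=\exp(\sqrt{-1}\,\omega z)$, and take $r=\lceil p^{-2/\theta}\rceil$. Constants may now depend on $\omega$.

The difference $e(S_k^{r'})-e(S_k^{r'+1})$ depends only on sites at distance greater than $r'$ from site $k$, and it is bounded by $Cb(r')^{N-1}$. Telescoping over $r'\ge r$ and using the covariance inequality gives
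$$
|E\zeta_ke(S_k)|\le CE|\zeta_k(S_k-S_k^r)|+Cb^2\sum_{r'\ge r}(r')^{N-1-\theta}
\le Cb^2(r^Np^2+r^{N-\theta})\le\frac Cn\,p^{1-2N/\theta}.
$$
Replacing $S_k$ by $S_k^r$ once more gives
$$
|\operatorname{Cov}(\zeta_k^2,e(S_k))|\le C(b^3r^Np^2+b^2r^{-\theta})=o(1/n).
$$
Finally, $E|\zeta_k|^3\le Cb^3p=o(1/n)$. Taylor's formula therefore yields, uniformly in $k$,
$$
Ee(S_{k+1})=\big(1-\tfrac12\omega^2E\zeta_1^2\big)Ee(S_k)+o(1/n).
$$
Iterating, we obtain $Ee(S_{n+1})\to\exp(-\omega^2v_0/2)$. □

*Proof of Lemma 4.8.* We have
$$
E\widehat g^{(k)}(y)=\iint w(u)M(t)\,\partial_y^kf(x+u,y+\delta t)\,du\,dt.
$$
The function $w$ is supported in $\|u\|\le\delta$, has bounded $L^1$ norm, and has the moment properties of $K_0$. Taylor's formula gives (4.3).

Put $T=(1+|t|/\delta)^{j-1}$. Write $\widehat g^{(k)}(q+t)=n^{-1}\sum\Psi(Z_{\mathbf i})$, where $\Psi=|\mathcal H|^{-1}\sum_h\Psi_h$ according to (2.2). The term $\Psi_h$ is bounded by $A_h=Ch^{-d}\delta^{-1-k}$. By Lemma 4.5, it vanishes outside a box of probability
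$$
p_h\le C\min\big\{\delta,\ Th^d\delta(\delta^{j-1}+h^\rho)\big\}.
$$
In case (ii), $p_\delta\le CT\delta^{d+j}$, and Lemma 4.6(i) gives (4.4).

For case (i), we claim that
$$
\int w(u)^2(\delta^{j-1}+\|u\|^\rho)\,du\le\frac C{J(\delta)},\qquad
\max_{h\in\mathcal H}h^{-d}(\delta^{j-1}+h^\rho)\le\frac{C|\mathcal H|}{J(\delta)}.
$$
When $\mathcal H$ is a singleton, both bounds can be read from the table. In the remaining case, $d=\rho=2$, $|\mathcal H|\asymp J(\delta)$, and $h^{-2}(\delta^{j-1}+h^2)\le2$. Summing a geometric series gives
$$
|w(u)|\le\frac{C}{|\mathcal H|\,(\delta^{j-1}+\|u\|^2)}.
$$
So the integral is at most $CJ(\delta)/|\mathcal H|^2$, and the claim follows.

The first bound and Lemma 4.5 give $E\Psi^2\le CT\delta^{-2k-1}/J(\delta)$. By Lemma 4.6(ii) and the second bound,
$$
\sum_{\mathbf i\ne\mathbf 0}|\operatorname{Cov}(\Psi(Z_{\mathbf 0}),\Psi(Z_{\mathbf i}))|
\le C\max_hA_h^2p_h^{2-2N/\theta}
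\le C|\mathcal H|\,\delta^{1-2N/\theta}\,\frac{T\delta^{-2k-1}}{J(\delta)}.
$$
Since $|\mathcal H|\delta^{1-2N/\theta}\to0$, this proves (4.4). □

*Proof of Lemma 4.9.* We follow the three steps of the construction.

*Step 1.* Let $h=n^{-1/(4d+4)}$ and $t=\pm h^{1/(2j)}$. Relations (4.5) and (4.6) use no dependence assumption. By (4.6) and Lemma 4.5, $E\Psi_{q+t}$ has the sign of $t$ and modulus at least $ch^{d+1}$ for large $n$. By Lemma 4.6(i), $\operatorname{Var}S(q+t)\le Cn$. Chebyshev's inequality and (4.5) give
$$
P(|\overline q-q|>h^{1/(2j)})\le\frac C{nh^{2d+2}}=Cn^{-1/2}.
$$
So, with probability tending to one, the grid searched in the second step lies within $2/\log n$ of $q$ and contains a point within $\delta$ of $q$.

*Step 2.* Fix a small $c_1>0$. Consider the event that
$$
|\widehat g(q+t)-f(x,q+t)|\le c_1(\delta+|t|)^{j-1}
$$
at all grid points $q+t$ with $|t|\le2/\log n$. The bias is $O(\delta^\beta)=o(\delta^{j-1})$. By (4.4) and a union bound, the event fails with probability at most
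$$
\frac{Cs^2}{c_1^2\,\delta^{2j-2}}\sum_{k\ge0}(1+k)^{-(j-1)}\longrightarrow0.
$$
On this event, Lemma 4.5 gives $\widehat g\le C\delta^{j-1}$ at the grid point nearest to $q$. If $c_1$ is small enough, it also gives $\widehat g(q+t)\ge c|t|^{j-1}$ at the grid points with $\delta\le|t|\le2/\log n$. Hence $|\widetilde q-q|\le A\delta$ for some constant $A\ge1$.

*Step 3.* For a $C^1$ function $\varphi$ on an interval $U$,
$$
\sup_U\varphi^2\le\frac2{|U|}\int_U\varphi^2+2|U|\int_U(\varphi')^2.\tag{A.1}
$$
Take $U=[q-3A\delta,q+3A\delta]$, and put $R_k=\sup_U|\widehat g^{(k)}-\partial_y^kf(x,\cdot)|$. Apply (A.1) to $\widehat g^{(k)}-E\widehat g^{(k)}$ and use (4.3) and (4.4). This gives
$$
ER_k^2\le C\delta^{-2k}(s+\delta^\beta)^2,\qquad k=j-2,\ j-1.
$$
The case $k=j-1$ proves the second assertion of the lemma. The case $k=j-2$ gives $R_{j-2}=o_P(\delta)$.

On $U$, the function $\partial_y^{j-2}f(x,\cdot)$ vanishes at $q$ and has slope at least $1/(2L)$. If $2LR_{j-2}<A\delta$, then $\widehat g^{(j-2)}$ changes sign on $[q-A\delta,q+A\delta]$. Its zero nearest to $\widetilde q$ therefore lies in $U$. Every zero in $U$ is within $2LR_{j-2}$ of $q$, which proves the first assertion. □

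*Proof of Lemma 4.10.* We may take $x=0$. Choose smooth, nonnegative, compactly supported functions $\chi_1$ on $\mathbb R^d$ and $\chi_2$ on $\mathbb R$, equal to one near the origin, with
$$
\int_{-\infty}^0t^{j-1}\chi_2(t)\,dt=\alpha\int t^{j-1}\chi_2(t)\,dt.
$$
Let $\kappa=0$ if $\rho=j-1$ and $\kappa=1$ otherwise. With a normalizing constant $c_0$, set
$$
f_0(u,t)=c_0(t^{j-1}+\kappa\|u\|^2)\chi_1(u)\chi_2(t).\tag{A.2}
$$
This density satisfies the required conditions, with quantile $0$.

Let $B_\delta=\{\|u\|<\delta,\ |t|<\delta\}$. Choose a smooth $\phi$ with values in $[0,1]$, compactly supported in $B_1$ and equal to one near the origin. Put
$$
\tau(u,t)=t-\varepsilon\phi(u/\delta,t/\delta),\qquad
\Delta=\frac{c_0}{j}\,\partial_t(\tau^j-t^j),\qquad f_1=f_0+\Delta.
$$

Since $\varepsilon/\delta\to0$, we have $\partial_t\tau\ge1/2$ for small $\delta$. On $B_\delta$,
$$
f_1=c_0(\tau^{j-1}\partial_t\tau+\kappa\|u\|^2)\ge0,
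$$
and $f_1=f_0$ elsewhere. Also $\int\Delta\,dt=0$, so $f_1$ is a density with the same $X$-marginal as $f_0$.

We can write $\Delta=\eta\delta^\beta R(u/\delta,t/\delta)$, where $R$ is supported in $B_1$ and has derivatives bounded uniformly in $\varepsilon/\delta\le1$. Hence $H_1$ holds. Under $f_1$, the function $F^0(t)-\alpha$ equals $a\,\tau(0,t)^j$ for $|t|<\delta$, and this is $a(t-\varepsilon)^j$ near $\varepsilon$. So the quantile is $\varepsilon$, and $H_2$ holds.

If $\kappa=0$, then $f_1(u,\cdot)$ vanishes to order at least $j-1$ at the zero $t(u)\in[0,\varepsilon]$ of $\tau(u,\cdot)$. Since $\phi(0,t(u)/\delta)=1$, we have $|t(u)-\varepsilon|\le C(\varepsilon/\delta)\|u\|$. This gives $H_3$.

It remains to bound the distance. On $B_\delta$, put $b=\max(|t|,\varepsilon)$. The bounds $|\tau-t|\le\varepsilon$ and $|\partial_t\tau-1|\le C\varepsilon/\delta$ give
$$
|\Delta|\le C\varepsilon b^{j-2}.\tag{A.3}
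$$
Treating the cases $|t|\ge\varepsilon$ and $|t|<\varepsilon$ separately, we obtain
$$
(\sqrt{f_1}-\sqrt{f_0})^2\le\min\Big(|\Delta|,\frac{\Delta^2}{f_0}\Big)\le\frac{C\varepsilon^2b^{2j-4}}{b^{j-1}+\kappa\|u\|^2}.
$$
The right side is nondecreasing in $b$, because $2j-4\ge j-1$. Replacing $b$ by $\delta$ and integrating over $B_\delta$ gives
$$
H^2(f_0,f_1)\le C\varepsilon^2\delta^{2j-3}J(\delta)=C\eta^2\delta^{2\beta+1}J(\delta).\qquad\square
$$

*Proof of Lemma 4.11.* Here $\kappa=0$. Put $p=\int_{B_\delta}f_0=\int_{B_\delta}f_1\asymp\delta^{d+j}$.

*A common decomposition.* We first find finitely many functions $g_l\ge0$, with masses $m_l=\int g_l$, and weights $\omega_l^0,\omega_l^1\in[0,2]$. They will satisfy $f_\nu=\sum_l\omega_l^\nu g_l$ on $B_\delta$ for $\nu=0,1$, and
$$
\sum_l\Big(\sqrt{\omega_l^0}-\sqrt{\omega_l^1}\Big)^2m_l\le C\varepsilon^2\delta^{d+j-2},\qquad
\sum_l\frac{g_l(z)g_l(z')}{m_l}\le C\delta^{j-2-d}.\tag{A.4}
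$$

By (A.3), there is $C_1\ge1$ such that $|\Delta|\le C_1\varepsilon f_0/(2|t|)$ for $|t|\ge\varepsilon$. Put $t_k=2^{-k}\delta$ and $a_k=C_1\varepsilon/t_k$. For each $k\ge1$ with $a_k\le1$, define on the shell $B_\delta\cap\{t_k\le|t|<2t_k\}$ the two functions
$$
g_{k,\pm}=\tfrac12(f_0\pm\Delta/a_k),\qquad\text{with weights }\ \omega^0_{k,\pm}=1,\quad\omega^1_{k,\pm}=1\pm a_k.
$$
They lie between $f_0/4$ and $f_0$. So they are at most $Ct_k^{j-1}$, and their masses are of order $t_k^j\delta^d$.

What remains of $B_\delta$ is a core $\{|t|<t_*\}$ with $C_1\varepsilon\le t_*<2C_1\varepsilon$. On the core, use $f_0$ with weights $(1,0)$ and $f_1$ with weights $(0,1)$. Both are at most $C\varepsilon^{j-1}$ there. Both have mass of order $\varepsilon^j\delta^d$; for $f_1$, this follows from $\tau(u,-t_*)\le-t_*$ and $\tau(u,t_*)\ge0$.

The first sum in (A.4) is at most
$$
C\delta^d\Big(\varepsilon^2\sum_kt_k^{j-2}+\varepsilon^j\Big)\le C\varepsilon^2\delta^{d+j-2}.
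$$
The second sum has at most two nonzero terms. Each is bounded by $Ct_k^{j-2}\delta^{-d}$ or by $C\varepsilon^{j-2}\delta^{-d}$. This proves (A.4).

*The fields.* Let $r=\lfloor p^{-1/\theta}\rfloor$, and define $\Lambda$ by $1-e^{-\Lambda r^N}=p$. Then $\Lambda r^N\le2p$ for large $n$. At each site, independently, place a Poisson number of points with mean $\Lambda$. Give each point an independent uniform mark and an independent label, equal to $l$ with probability $\omega_l^\nu m_l/p$. A point at $\mathbf k$ covers the cube $\mathbf k+\{0,\dots,r-1\}^N$.

Given the points, draw the $Z_{\mathbf i}$ independently as follows.

- A covered site uses the covering point with the smallest mark. If its label is $l$, then $Z_{\mathbf i}$ has density $g_l/m_l$.
- An uncovered site receives a value $Z_{\mathbf i}^\circ$ from an auxiliary independent field with density $f_0\mathbb 1_{B_\delta^c}/(1-p)$.

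Each site is covered with probability $p$. The field is therefore stationary with marginal $f_\nu$.

*Mixing.* The values on two sets at sup-norm distance at least $r$ are independent. For closer disjoint sets with $|E|\le|E'|$, the vector $(Z^\circ_{\mathbf i})_{\mathbf i\in E}$ is independent of $(Z_{\mathbf i})_{\mathbf i\in E'}$. It equals $(Z_{\mathbf i})_{\mathbf i\in E}$ with probability at least $1-p|E|$. So the mixing coefficient is at most
$$
2p|E|\le2|E|r^{-\theta}\le2N^{\theta/2}|E|\operatorname{dist}(E,E')^{-\theta}.
$$
This proves $H_5$.

*Joint densities.* Two distinct sites use the same point with probability at most $p$. By (A.4), this event contributes at most $C\delta^{j-2-d}$ to their joint density, and only on $B_\delta\times B_\delta$.

They use two different points with probability at most $(\Lambda r^N)^2\le4p^2$. Their conditional density is then $p^{-2}f_\nu\otimes f_\nu$ on $B_\delta\times B_\delta$. This case, and the cases in which a site is uncovered, contribute at most $Cf_\nu\otimes f_\nu$. Thus the joint density is bounded when $j\ge d+2$. Integrating out the bounded responses gives the rest of $H_7$.

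*The distance.* The sample is generated from the points located in $\mathcal I_{\mathbf n}-\{0,\dots,r-1\}^N$ by a rule that does not depend on $\nu$. By (4.2), $r^N=o(n)$, so this set has at most $Cn$ sites.

For Poisson processes with finite intensity measures $\mu_0,\mu_1$, the squared Hellinger distance is
$$
2\Big(1-\exp\Big\{-\tfrac12\int(\sqrt{d\mu_0}-\sqrt{d\mu_1})^2\Big\}\Big)\le\int(\sqrt{d\mu_0}-\sqrt{d\mu_1})^2.
$$
Randomization does not increase this distance. Using (A.4), $r\asymp p^{-1/\theta}$ and (4.2), we conclude that
$$
H^2(P_0,P_1)\le Cn\frac\Lambda p\,\varepsilon^2\delta^{d+j-2}
\le C\eta^2\,n\,\delta^{2\beta+d+2-j+(d+j)N/\theta}=C\eta^2.\qquad\square
$$
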